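# On the Compactness of Probabilistic Preimage Bounds for Fixed-Depth Neural Networks with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic preimage solvers accept a small error in return for a shorter list of regions, but their guarantees do not say how short the list can be. We study this question for networks of fixed depth. The governing parameter is the ratio $\Lambda$ between the path norm of the network on the input box and an output margin met by most of the preimage. Fix the coverage, the error and a lower bound on the measure of the preimage. For any 1-Lipschitz activations and any input distribution, we construct a solution with $\exp(\tilde O(\Lambda))$ axis-aligned boxes. This bound depends on neither the input dimension nor the width, and its exponent is optimal up to polylogarithmic factors. It can only be reached by overlapping inaccurate boxes: if the boxes must be disjoint, or individually almost pure, the worst-case size becomes $\exp(\tilde\Theta(\Lambda^2))$. For ReLU networks, almost pure convex polytopes with arbitrarily many facets bring it back to $\exp(\tilde\Theta(\Lambda))$. For sound convex regions, no bound in terms of $\Lambda$ exists.

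## Introduction

Deep neural networks (DNNs) increasingly control systems whose failures are costly, and small changes to an input can alter their decisions (Szegedy et al. 2014). Formal verification decides whether a property holds throughout an input region. When it does not, one would like to know where it holds. This is the AllDNN-Verification, or preimage, problem (Matoba and Fleuret 2020; Kotha et al. 2023; Marzari et al. 2023). Its answer is a list of boxes or polytopes, which is useful for explanation or recovery only if it is short.

The exact problem is #P-hard (Marzari et al. 2023), and current solvers relax it in three ways. PREMAP (Zhang et al. 2025) covers part of the preimage with sound regions. The tool $\varepsilon$-ProVe (Marzari et al. 2024) tolerates a small error and returns disjoint leaves of one tree. RF-ProVe (Marzari et al. 2026) returns overlapping leaves of many trees, each of which has passed a statistical purity test. On the hardest benchmark of the last paper, the three methods return 1002, 4929 and 136 regions, respectively.

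The analysis of RF-ProVe addresses purity and coverage. It assumes that the preimage is a disjoint union of boxes with sides at least $3\xi$, and it uses more than $\xi^{-N}$ samples in dimension $N$. This leaves two basic questions open. Does the preimage of a deep network in high dimension have a compact description at all? If so, which of the relaxations is responsible?

We answer both in terms of the ratio $\Lambda$ of path norm to margin. Table 1 collects the results.

| Requirement on the regions | Boxes | Convex polytopes |
|---|---|---|
| Sound | unbounded | unbounded |
| Disjoint | $\tilde\Theta(\Lambda^2)$ | between $\Omega(\Lambda)$ and $\tilde O(\Lambda^2)$ |
| Each region almost pure | $\tilde\Theta(\Lambda^2)$ | $\tilde\Theta(\Lambda)$ |
| Only the union almost pure | $\tilde\Theta(\Lambda)$ | $\tilde O(\Lambda)$ |

*Table 1: Logarithm of the number of regions needed in the worst case, over ReLU networks with at most $L$ hidden layers, of any width and dimension, whose preimage has measure at least $1/20$. The depth $L\ge1$, coverage $c\in[1/2,1)$ and error $\epsilon\in(0,1/100]$ are fixed. Tildes hide powers of $\log\Lambda$ that depend on $L$.*

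Our contributions are the following.

- We give a dimension-free and width-free cover by $\exp(\tilde O(\Lambda))$ boxes, for fixed depth and arbitrary 1-Lipschitz activations (Theorem 4). Up to logarithmic factors in the exponent, such a network needs no more boxes than the worst single neuron with the same ratio.
- We determine the cost of testing boxes one at a time (Theorems 5 and 10). On a network with two hidden neurons, it raises the number of boxes from $\exp(\tilde O(\sqrt N))$ to $\exp(\Omega(N))$.
- We show that general polytopes remove this cost for ReLU networks of fixed depth. A matching lower bound holds against arbitrary almost pure convex sets (Theorems 6 and 10).

## Preliminaries and Related Work

Let $\mathcal X\subset\mathbb R^N$ be a closed box with side lengths $r=(r_1,\dots,r_N)$, and let $\mu$ be a probability measure on it. A network $F:\mathcal X\to\mathbb R$ has $L\ge1$ hidden layers, weight matrices $W_1,\dots,W_{L+1}$ and arbitrary biases. Each hidden neuron applies its own 1-Lipschitz activation. The output property is encoded in the sign of $F$, so the preimage is $\Gamma=\{x\in\mathcal X:F(x)\ge0\}$.

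A *unit* is an input coordinate, a pre-activation, a post-activation or the output. Its *path norm* $\pi$ is defined by

$$\pi(x_i)=r_i,\qquad \pi\Big(w_0+\sum_kw_kv_k\Big)=\sum_k|w_k|\,\pi(v_k),\qquad \pi(\sigma(v))=\pi(v).$$

Thus $\pi(F)=|W_{L+1}|\cdots|W_1|\,r$, with absolute values taken entrywise. This is the $\ell_1$ path norm (Neyshabur, Tomioka and Srebro 2015), scaled to the input box.

Units with $\pi(v)=0$ are constant, and we absorb them into the biases. Fix $x_0\in\mathcal X$. By induction over the layers, the *normalized value* $y_v(x)=(v(x)-v(x_0))/\pi(v)$ lies in $[-1,1]$. It obeys two rules:

- **(N1)** If $v$ is an affine combination of units $v_k$, then $y_v$ is a convex combination of the functions $\pm y_{v_k}$.
- **(N2)** If $v=\sigma(u)$, then $y_v=\phi(y_u)$ for a 1-Lipschitz $\phi:\mathbb R\to[-1,1]$ with $\phi(0)=0$.

### Probabilistic Preimage Bounds and Their Size

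We use the problem of Marzari et al. (2026), with $\mu$ in place of volume.

**Definition 1 (Probabilistic Approximate AllDNN-Verification).**

**Input:** $F$, $\mathcal X$ and $\mu$ with $\mu(\Gamma)>0$, and $c,\epsilon,\delta\in(0,1)$.

**Output:** with probability at least $1-\delta$, a *solution*. This is a finite family $\mathcal B$ of regions in $\mathcal X$ whose union $U$ satisfies

$$\mu(U\cap\Gamma)\ge c\,\mu(\Gamma)\quad\text{(coverage)},\qquad \mu(U\setminus\Gamma)\le\epsilon\,\mu(U)\quad\text{(error)}.$$

The *purity* of a region $b$ is $\mu(b\cap\Gamma)/\mu(b)$. A solution is *sound* if $U\subseteq\Gamma$. It is *filtered* if every region has purity at least $1-\epsilon$, which is what the resampling phase of RF-ProVe tests.

**Definition 2 (Margin and ratio).** A margin $\gamma>0$ is *admissible* if $\mu(F\ge\gamma)\ge\frac{1+c}{2}\mu(\Gamma)$. Its *ratio* is $\Lambda=\pi(F)/\gamma$. By decreasing $\gamma$ if necessary, we always assume $\Lambda\ge2$.

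The closest earlier results concern a single threshold or a single convex set. Building on a construction of Talagrand (1996), O'Donnell and Wimmer (2007) showed that approximating the majority of $N$ bits to small constant error takes $2^{\Theta(\sqrt N)}$ DNF terms. Our Lemma 1 is a Poisson version of their construction. Theorem 10(a) adapts their lower bound, which rests on the sensitivity bound of Boppana (1997). Nazarov (2003) and De, Nadimpalli and Servedio (2024) use related random polytopes in Gaussian space. Blais and Tan (2015) showed, for parity, that inaccurate terms can form an accurate union. Göös et al. (2016) found an obstruction to intersecting two threshold tests in communication complexity, and Theorem 10(b) is similar in spirit.

For one hidden layer, sampling neurons gives approximations of size quadratic in the inverse accuracy (Barron 1993). Multilevel Monte Carlo nearly preserves this rate for nested averages (Giles 2008; Rhee and Glynn 2015; Syed and Wang 2023), and Theorem 5 is an application of that method. Blanchet et al. (2025) obtain a quadratic improvement for nested averages on a quantum computer. Our main step obtains such an improvement from overlapping regions. It can be viewed as a Bernoulli factory (Keane and O'Brien 1994) that pays only for a certificate of acceptance.

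## Random Overlapping Regions: a Dimension-Free Approach

We represent each unit by a random union of boxes, called a *coin*, which contains $x$ with a probability that is nearly affine in the value of the unit at $x$. Intersections and unions of coins can compare that value with a threshold at resolution $h$. The cost, measured in the logarithm of the number of boxes, is of order $1/h$.

Using resolution $1/\Lambda$ in every layer would multiply the cost by $\Lambda$ per layer. We instead split each activation into components of amplitude $O(h)$ that need only resolution $h$, and select a component with probability proportional to $h$. Every scale then has about the same expected cost, and there are logarithmically many scales. Algorithm 1 outlines the construction, and the proofs specify the probabilities. The construction does not use $\mu$.

**Algorithm 1: Random box cover (outline)**

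```
Coin(±v):   return X, or nothing, or else
  v an input:   a random threshold condition on v
  v affine:     the coin of a random incoming unit, as in (N1)
  v = σ(u):     pick a scale h and a random set of centers a; return the
                union over a of Test(u, a−h, K/h) ∩ Test(−u, −a−h, K/h)

Test(±v, t, β):
  λ ← β/κ
  return the union of Poisson(exp(λ/2 − βt)) independent intersections,
  each of Poisson(λ) independent copies of Coin(±v)

Main:
  run Test(F, t, 6Λ), where t is the normalized value of γ/2
  delete the boxes that have long descriptions
  return the points covered by a majority of independent runs
```

### Random Lists of Boxes

The full expansion of Algorithm 1 has far too many boxes. We therefore track the description length of the box that a given point uses.

A *list* is a finite family of boxes $b\subseteq\mathcal X$ with *lengths* $\ell(b)\ge0$. We require that $\sum_be^{-\ell(b)}\le1$, and that $b$ is cut out of $\mathcal X$ by at most $\ell(b)$ threshold conditions on coordinates. In particular, a list has at most $e^D$ boxes of length at most $D$. The *full list* is $\{\mathcal X\}$ with length 0.

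Write $x\in C$ if some box of the list $C$ contains $x$, and let $\ell_C(x)$ be the least length of such a box. A random list has *cost* at most $\chi$ if

$$\mathbb E\big[\ell_C(x)\mathbf 1_{x\in C}\big]\le\chi\,\Pr[x\in C]\qquad\text{for every }x\in\mathcal X.$$

We use three operations.

- **Intersection.** Intersect one box from each list in all possible ways, and add the lengths. For independent lists, the costs add. The intersection of no lists is the full list.
- **Union.** Concatenate $n$ lists and add $\ln n$ to every length. For independent lists of cost at most $\chi$, the cost is at most $\ln n+\chi$. To see this, condition on the index of the first list containing $x$.
- **Mixture.** A random choice among lists of cost at most $\chi$ has cost at most $\chi$.

### Coins

Put $\kappa=1/2000$. For $y:\mathcal X\to[-1,1]$ and $\chi\ge1$, a *$(\zeta,\chi)$-coin for $y$* is a random list $C$ of cost at most $\chi$ such that

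$$\big|\Pr[x\in C]-\tfrac12-\kappa\,y(x)\big|\le\zeta\qquad\text{for every }x\in\mathcal X.$$

Each $y=\pm y_{x_i}$ has a $(0,1)$-coin, the *basic coin*. With probability $2\kappa$ it returns the box $\{y\ge a\}$ with length 1, where $a$ is uniform in $[-1,1]$. With probability $\frac12-\kappa$ it returns the full list, and otherwise the empty list. By (N1), mixtures carry coins through an affine layer without changing $\zeta$ or $\chi$.

### Theoretical Guarantees

Let $\Phi(s)=1-\exp(-e^s)$. This function is increasing and 1-Lipschitz, and $\Phi(s)\le e^s$.

**Lemma 1 (Threshold test).** *Suppose $y$ has a $(\zeta,\chi)$-coin. Let $|t|\le4$, $\beta\ge1$ and $\lambda=\beta/\kappa$. There is a random list $T$ of cost at most $2\lambda\chi$ such that*

$$\Pr[x\in T]=\Phi\big(\beta(y(x)-t)+\theta(x)\big),\qquad|\theta(x)|\le\lambda\zeta .$$

*Proof.* Fix $x$, and let $q$ be the probability that the coin contains it. Let $I$ be the intersection of $n\sim\mathrm{Poisson}(\lambda)$ independent coins. Then

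$$\Pr[x\in I]=\mathbb E\,q^n=e^{\lambda(q-1)},\qquad \mathbb E\big[\ell_I(x)\mathbf 1_{x\in I}\big]\le\chi\,\mathbb E[nq^n]=\lambda q\chi\,e^{\lambda(q-1)}.\tag{1}$$

So $I$ has cost at most $\lambda\chi$. Let $T$ be the union of $n'\sim\mathrm{Poisson}(M)$ independent copies of $I$, where $M=e^{\lambda/2-\beta t}$. The number of copies containing $x$ is Poisson with mean

$$\nu=Me^{\lambda(q-1)}=e^{\beta(y(x)-t)+\theta(x)},\qquad\theta(x)=\lambda\big(q-\tfrac12-\kappa y(x)\big).$$

This gives the stated probability.

Given $x\in T$, the mean of $n'$ is $M-\nu+\nu/(1-e^{-\nu})\le M+1$. The first copy containing $x$ contributes expected length at most $\lambda\chi$. By Jensen's inequality, the cost is at most $\ln(M+1)+\lambda\chi\le2\lambda\chi$. ∎

Next we split an activation across scales. Put $h_j=10^{-j}$. For a probability density $k$ on $\mathbb R$, write $k_j(s)=k(s/h_j)/h_j$.

**Lemma 2 (Decomposition).** *Let $k$ be an absolutely continuous probability density with $\|k'\|_1\le2$ and $\int|s|k(s)\,ds\le2$. For every 1-Lipschitz $\phi:\mathbb R\to[-1,1]$ there are continuous $f_j:\mathbb R\to[0,1]$ such that, for all integers $K\ge1$,*

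$$\Big\|\phi-\sum_{j=0}^{K-1}160\,h_j\big(f_j*k_j-\tfrac12\big)\Big\|_\infty\le80\cdot10^{-K}.$$

*Proof.* Set $g_0=\phi$ and $g_{j+1}=g_j-g_j*k_j$. Then $g_j=\phi-\sum_{i<j}g_i*k_i$, and hence

$$g_{j+1}=(\phi-\phi*k_j)-\sum_{i<j}g_i*(k_i-k_i*k_j).$$

We have $\|k_i-k_i*k_j\|_1\le\|k_i'\|_1\int|s|k_j(s)\,ds\le4h_j/h_i$. If $g_0,\dots,g_j$ are 4-Lipschitz, the display gives $g_{j+1}$ a Lipschitz constant of at most $2+16/9\le4$. So every $g_j$ is 4-Lipschitz.

It follows that $\|g_{j+1}\|_\infty\le4\cdot2h_j=80h_{j+1}$. Also $\|g_0\|_\infty\le80h_0$. Take $f_j=\frac12+g_j/(160h_j)$. The remainder in the statement is then $g_K$. ∎

We apply Lemma 2 through the following *scale mixture*.

- With probability $p_j=640\kappa h_j$, for $0\le j<K$, use an object built for scale $j$.
- With probability $\frac12-80\kappa\sum_{j<K}h_j\ge0.45$, return $\mathcal X$.
- Otherwise return nothing.

This is well defined because $\sum_jp_j<0.36$. Suppose the object for scale $j$ contains $x$ with probability $\frac14(f_j*k_j)(y(x))$. Then the mixture contains $x$ with probability

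$$\tfrac12+\kappa\,\phi(y(x))\pm0.04\cdot10^{-K}.\tag{2}$$

**Lemma 3 (Crossing an activation).** *Let $K\ge4$ be an integer and $A=8000K^2$. Suppose $y$ and $-y$ have $(\zeta,\chi)$-coins. Then $\phi(y)$ has an $(A\zeta+5e^{-K},A\chi)$-coin for every 1-Lipschitz $\phi:\mathbb R\to[-1,1]$.*

*Proof.* Define the window $w(s)=\Phi(K(1+s))\,\Phi(K(1-s))$. It satisfies $w\ge\frac12$ on $[-1,1]$ and $w(s)\le\min\{1,e^{-K(|s|-1)}\}$ everywhere. Its total variation is at most 2. Hence $\rho=\int w\ge1$, and $\int|s|w\le1+2/K+2/K^2\le2$. So $k=w/\rho$ meets the hypotheses of Lemma 2. Let $f_j$ be the resulting functions.

*The list for scale $j$.* Write $h=h_j$ and $\lambda_j=K/(\kappa h)$. Draw $\tau$ uniformly from $[0,4h)$. Treat the centers $a\in(\tau+4h\mathbb Z)\cap[-3,3]$ independently. With probability $f_j(a)/\rho$, assign to $a$ the intersection of two independent tests from Lemma 1, both with $\beta=K/h$. One is for $y$ with threshold $a-h$, and the other is for $-y$ with threshold $-a-h$. Otherwise assign the empty list to $a$.

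Let $C_j$ be the union over the centers. There are at most $3/h$ of them, so $C_j$ has cost at most $\ln(3/h)+4\lambda_j\chi\le5\lambda_j\chi$. We claim that

$$\Big|\Pr[x\in C_j]-\tfrac14(f_j*k_j)(y(x))\Big|\le2\lambda_j\zeta+12e^{-K}.\tag{3}$$

This is trivial if $\lambda_j\zeta>1$, so assume otherwise. Condition on $\tau$ and put $s_a=(y(x)-a)/h$. The list of center $a$ contains $x$ with probability

$$\frac{f_j(a)}{\rho}\,\Phi\big(K(1+s_a)+\theta\big)\,\Phi\big(K(1-s_a)+\theta'\big),\qquad|\theta|,|\theta'|\le\lambda_j\zeta\le1.$$

The grid point nearest to $y(x)$ lies in $[-3,3]$. Its probability is within $2\lambda_j\zeta$ of $f_j(a)w(s_a)/\rho$.

All other grid points have $|s_a|\ge2$, and the sum of $e^{-K(|s_a|-1)}$ over them is at most $3e^{-K}$. Their probabilities therefore sum to at most $9e^{-K}$, and their values $f_j(a)w(s_a)/\rho$ sum to at most $3e^{-K}$. Thus

$$\Pr[x\in C_j\mid\tau]=\sum_{a\in\tau+4h\mathbb Z}\frac{f_j(a)\,w(s_a)}{\rho}\pm\big(2\lambda_j\zeta+12e^{-K}\big).$$

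Averaging over $\tau$ proves (3).

*The coin.* Take the scale mixture $C$ of the lists $C_j$. For every $j$ we have $p_j\lambda_j=640K$. By (2) and (3), the error of $C$ is at most $1280K^2\zeta+5e^{-K}$. Moreover,

$$\mathbb E\big[\ell_C(x)\mathbf 1_{x\in C}\big]\le\sum_{j<K}5p_j\lambda_j\chi=3200K^2\chi.$$

Since $\Pr[x\in C]\ge0.45$, the cost is at most $A\chi$. ∎

We can now prove the main result. Below, $C_0$ denotes a sufficiently large absolute constant.

**Theorem 4 (Overlapping boxes).** *Let $F$ have $L$ hidden layers with 1-Lipschitz activations. Let $\Lambda=\pi(F)/\gamma\ge2$ and $\eta\in(0,\frac12]$, and put*

$$D=\Lambda\,\ln(1/\eta)\,\big(C_0L\ln(L\Lambda)\big)^{2L}.$$

*There is a random family of at most $e^D$ boxes, each defined by at most $D$ threshold conditions, whose union $U$ satisfies, for every $x\in\mathcal X$,*

$$F(x)\ge\gamma\ \Rightarrow\ \Pr[x\notin U]\le\eta,\qquad F(x)\le0\ \Rightarrow\ \Pr[x\in U]\le\eta.\tag{4}$$

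*Proof.* Let $t=(\gamma/2-F(x_0))/\pi(F)$. If $|t|>1$, then $F-\gamma/2$ has constant sign, and either $\{\mathcal X\}$ or the empty family works. So assume $|t|\le1$.

Start from the basic coins. Use mixtures at affine units, and apply Lemma 3 to both $\phi$ and $-\phi$ at each activation. After $L$ layers, $y_F$ has an $(A^Le^{-K},A^L)$-coin. Choose an integer $K=O(L\ln(L\Lambda))$ such that $12000\,\Lambda A^Le^{-K}\le1$.

Apply Lemma 1 with threshold $t$ and $\beta=6\Lambda$. Then $|\theta|\le1$, and

$$\beta(y_F-t)=6(F-\gamma/2)/\gamma.$$

The test contains $x$ with probability at least $\Phi(2)>0.99$ if $F(x)\ge\gamma$, and at most $\Phi(-2)<0.14$ if $F(x)\le0$. Its cost is at most $\chi^*=24000\,\Lambda A^L$.

Delete all boxes of length greater than $10\chi^*$. At most $e^{10\chi^*}$ boxes remain. By Markov's inequality, the probability of containing a given $x$ drops by at most $0.1$.

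Take $n=\lceil4\ln(1/\eta)\rceil$ independent copies of the pruned list, and let $U$ be the set of points lying in at least half of them. Hoeffding's inequality bounds both probabilities in (4) by $e^{-2n(0.36)^2}\le\eta$. The set $U$ is a union of intersections that use at most one box from each copy. There are at most $(1+e^{10\chi^*})^n$ of these, and each has at most $10\chi^*n$ conditions. ∎

The margin in (4) affects only coverage, since every point outside the preimage is unlikely to be included. A single tree gives the same guarantee with one more factor of $\Lambda$ in the exponent.

**Theorem 5 (Disjoint boxes).** *Under the hypotheses of Theorem 4, there is a random family of at most $e^{\Lambda D}$ disjoint boxes satisfying (4).*

*Proof.* An *estimator* of $y$ is a random function $Y$ on $\mathcal X$ that depends on $x$ only through a finite set of threshold conditions, drawn independently of $x$. It has parameters $(\zeta,V,\chi)$ if $|\mathbb EY(x)-y(x)|\le\zeta$ and $\mathbb EY(x)^2\le V$ for all $x$, and the expected number of conditions is at most $\chi$.

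For an input, $Y=\operatorname{sign}(y-a)$ with $a$ uniform in $[-1,1]$ and $\operatorname{sign}(0)=1$ has parameters $(0,1,1)$. Negations and mixtures handle (N1).

For (N2), let $\bar Y_j$ be the mean of the first $2^j$ of a sequence of independent estimators of $y$, and let $\bar Y_{-1}=0$. With probability $2^{-j-1}$, for $0\le j<K$, return

$$2^{j+1}\big(\phi(\bar Y_j)-\phi(\bar Y_{j-1})\big).$$

Otherwise return 0. The expectation telescopes to $\mathbb E\phi(\bar Y_{K-1})$, and $\mathbb E(\bar Y_j-\bar Y_{j-1})^2\le2^{-j}V$. The new parameters are therefore $(\zeta+\sqrt{2^{1-K}V},\,2KV,\,K\chi/2)$.

For a suitable $K=O(L\ln(L\Lambda))$, we obtain an estimator of $y_F$ with parameters $(1/(4\Lambda),(2K)^L,(K/2)^L)$. Average $\lceil128\Lambda^2(2K)^L\rceil$ independent copies, and accept $x$ if the average is at least the threshold $t$ of the previous proof. By Chebyshev's inequality, a point with $F\ge\gamma$ or $F\le0$ is misclassified with probability at most $1/8$.

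Reject everything if the number of conditions exceeds eight times its expectation. This adds at most $1/8$ to the failure probability. A majority of $\lceil8\ln(1/\eta)\rceil$ independent runs then satisfies (4) and uses $n=O(\Lambda^2K^{2L}\ln(1/\eta))$ conditions. These divide $\mathcal X$ into at most $2^n$ disjoint boxes, and we keep the accepted ones. ∎

With polytopes, an upper bound on a convex function can be imposed exactly. This lets us control how many regions contain a negative point, which is what filtering needs. We use the standard decomposition of a ReLU network into a difference of convex functions (see Zhang, Naitzat and Lim 2018).

**Theorem 6 (Polytopes).** *Under the hypotheses of Theorem 4, suppose all activations are ReLU, and put $\Lambda'=\Lambda\ln(1/\eta)$. There is a random family of convex polytopes, of expected size $\exp(O_L(\Lambda'\ln^{L-1}\Lambda'))$, with the following properties.*

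- *Every $x$ with $F(x)\ge\gamma$ is covered with probability at least $1-\eta$.*
- *Every $x$ with $F(x)\le0$ lies in at most $\eta$ polytopes in expectation.*

*No bound on the number of facets is asserted.*

*Proof.* A *weighted polytope* is a random pair $(P,Z)$, where $P\subseteq\mathcal X$ is a polytope, possibly empty, and $Z\ge0$. Its *intensity* is $m(x)=\mathbb E[Z\mathbf 1_{x\in P}]$. It has cost at most $\chi$ if

$$\mathbb E\big[Z\ln_+(Z)\mathbf 1_{x\in P}\big]\le\chi\,m(x)\qquad\text{for every }x,$$

where $\ln_+=\max\{\ln,0\}$. The *product* of independent weighted polytopes intersects the polytopes and multiplies the weights. Under products, intensities multiply and costs add.

Call $y:\mathcal X\to[-1,1]$ *$l$-good* if, for each $\zeta\in(0,\frac14]$, some weighted polytope has $|m-\frac12-\kappa y|\le\zeta$ and cost $O_l(\ln^l(1/\zeta))$. We need four facts.

**(a)** Convex combinations of $l$-good functions are $l$-good, by taking mixtures.

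**(b)** If all sets $\{y\ge a\}$ are polytopes, then $y$ is 0-good. Use the basic coin with weight 1.

**(c)** Suppose $y$ is represented with error $\zeta\le\frac14$ and cost $\chi\ge1$. Let $t,\beta,\lambda,M$ be as in Lemma 1. Take the product of $\mathrm{Poisson}(\lambda)$ independent copies and multiply its weight by $M$. The computation (1), with $m(x)\le1$ in place of $q$, gives intensity $e^{\beta(y-t)+\theta}$ with $|\theta|\le\lambda\zeta$. The cost is at most $\ln_+M+\lambda\chi\le2\lambda\chi$.

**(d)** If $p$ and $q$ are convex, piecewise linear and $l$-good, then $\phi((p-q)/2)$ is $(l+1)$-good for every 1-Lipschitz $\phi:\mathbb R\to[-1,1]$.

To prove (d), fix $\zeta$ and set $K=\lceil\log_{10}(1/\zeta)\rceil$. Represent $p$ and $q$ with error $\kappa\zeta^2/2$ and cost $\chi=O_l(\ln^l(1/\zeta))$. Take $f_j$ from Lemma 2 with $k(s)=e^{-2|s|}$. This is the density of $(E-E')/2$ for independent standard exponential variables $E,E'$.

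For $j<K$, write $h=h_j\ge\zeta$. Apply (c) to $p$ and to $q$ with $\beta=1/h$ and $t=-1$, and take the product. Independently draw $a=-1+hE$ and $a'=-1+hE'$. Intersect the polytope with $\{p\le a\}\cap\{q\le a'\}$, and multiply the weight by $\frac14f_j((a-a')/2)$.

The event $a\ge p(x)$ has probability $e^{-(p(x)+1)/h}$, which cancels the factor supplied by (c). Given this event, $a$ is distributed as $p(x)+hE$. The same holds for $a'$ and $q$. The intensity is therefore

$$e^{\theta(x)}\cdot\tfrac14(f_j*k_j)\Big(\frac{p(x)-q(x)}2\Big),\qquad|\theta(x)|\le\zeta^2/h\le\zeta.$$

It is at most 1, and the cost is at most $4\chi/(\kappa h)$. Now take the scale mixture, giving $\mathcal X$ weight 1. By (2), its error is at most $\zeta$. Its intensity is at least $0.45$, so its cost is $O(\sum_jp_j\chi/h_j)=O(K\chi)$. This proves (d).

*Induction over the layers.* We claim that each post-activation $v$ of layer $l\ge1$ satisfies $y_v=3^l(p-q)$, where $p$ and $q$ are convex, piecewise linear and $(l-1)$-good.

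Inputs have this form with $l=0$, $p=y_v$ and $q=0$, both affine and 0-good. Affine layers preserve the form by (N1) and (a), where we swap $p$ and $q$ for negative weights.

Let $v=\mathrm{ReLU}(u)$ with $y_u=3^l(p-q)$. For a suitable constant $s$,

$$y_v=2\cdot3^l\,g,\qquad g=\Big(\frac{p-q}2+s\Big)_+-s_+ .$$

The function $g$ is $l$-good. This follows from (b) when $l=0$, and from (d) otherwise. Put $p'=(q+2g)/3$ and $q'=q/3$. Both are $l$-good by (a). Both are convex, because $q+2g=\max\{p+2s,q\}-2s_+$. Finally $y_v=3^{l+1}(p'-q')$, which proves the claim.

*Sampling.* At the output, $y_F=2\cdot3^Lz$ with $z=(p-q)/2$. Since $-q$ is 0-good by (b), $z$ is $(L-1)$-good. Let $t$ be the value of $z$ corresponding to $F=\gamma/2$. As before, we may assume $|t|\le1$.

Apply (c) with $\omega=1+\ln(2/\eta)$, $\beta=4\cdot3^L\Lambda\omega$ and $\zeta=\kappa/\beta$. Then $\beta(z-t)=\omega(2F-\gamma)/\gamma$ and $|\theta|\le1$. So the intensity is at least $2/\eta$ where $F\ge\gamma$, and at most $\eta/2$ where $F\le0$. The cost is $\chi^*=O_L(\Lambda'\ln^{L-1}\Lambda')$.

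Replace weights above $e^{2\chi^*}$ by zero. By Markov's inequality, at least half of the intensity remains at each point. Draw $\mathrm{Poisson}(e^{2\chi^*})$ independent copies, and keep each polytope with probability $Ze^{-2\chi^*}$. The number of kept polytopes containing $x$ is Poisson, with mean equal to the remaining intensity. Since $e^{-1/\eta}\le\eta$, both properties follow. ∎

These pointwise statements give solutions under every input distribution.

**Corollary 7.** *Let $\gamma$ be admissible and $\eta=\delta\epsilon c(1-c)\mu(\Gamma)/12$. Each of the following holds with probability at least $1-\delta$.*

- *The family of Theorem 4 is a solution.*
- *After regions of purity below $1-\epsilon$ are deleted, the family of Theorem 5 is a disjoint, filtered solution.*
- *After the same deletion, the family of Theorem 6 is a filtered solution, of size at most $3/\delta$ times the stated bound.*

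*Proof.* Put $\Delta=\epsilon c(1-c)\mu(\Gamma)/4$. By Fubini's theorem and Markov's inequality, each of $\mu(\{F\ge\gamma\}\setminus U)$ and $\mu(U\setminus\Gamma)$ exceeds $\Delta$ with probability at most $\delta/3$. For Theorems 5 and 6, the second bound also holds for $\sum_b\mu(b\setminus\Gamma)$. The deleted regions then have total measure at most $\Delta/\epsilon$.

In all cases the coverage is at least $\frac{1+c}2-\frac{1-c}4-\frac{1-c}4=c$, and the error is at most $\Delta/(c\mu(\Gamma))\le\epsilon$. The size bound is one more use of Markov's inequality. ∎

Rare preimages are thus allowed, with a cost in the exponent that is nearly linear in $\ln(1/\mu(\Gamma))$. Under the uniform measure, we can also replace the path norm by Frobenius norms and keep the number of facets small.

**Corollary 8.** *Let $\mu$ be uniform on $[-\frac12,\frac12]^N$, and let the activations be 1-Lipschitz. Let $\gamma$ be admissible and $\Lambda_2=\gamma^{-1}\prod_l\|W_l\|_F\ge2$. For fixed $L$, $c$, $\epsilon$ and a fixed lower bound on $\mu(\Gamma)$, there is a solution with $\exp(\tilde O(\Lambda_2))$ polytopes, each cut out of $\mathcal X$ by $\tilde O(\Lambda_2)$ halfspaces.*

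*Proof.* Take $\eta$ as in Corollary 7, with $\delta=\frac12$. Let $n_j$ be the Euclidean norm of row $j$ of $W_1$. Then $|W_{L+1}|\cdots|W_2|\,n\le\gamma\Lambda_2$.

Put $z=W_1x$ and $\tau^2=\frac12\ln(8\Lambda_2/\eta)$. Clip each $z_j$ to $[-\tau n_j,\tau n_j]$, obtaining $\hat z$ and a modified output $\hat F$. Hoeffding's inequality gives $\mathbb E|z_j-\hat z_j|\le n_je^{-2\tau^2}$. Hence $\mathbb E|F-\hat F|\le\gamma\Lambda_2e^{-2\tau^2}$, and $\mu(|F-\hat F|>\gamma/4)\le\eta/2$.

As a network with input $\hat z$, the function $\hat F-\gamma/4$ has path norm at most $2\tau\gamma\Lambda_2$. Apply Theorem 4 to it with margin $\gamma/2$ and failure probability $\eta/2$. Each condition on $\hat z_j$ is trivial or is a halfspace in $x$. The expected measures of $\{F\ge\gamma\}\setminus U$ and $U\setminus\Gamma$ are at most $\eta$, so the proof of Corollary 7 applies. ∎

## Worst-Case Evaluation

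We now show that one hidden layer and the uniform measure already force the exponents in Table 1.

**Which networks are hard?** Let $\mu$ be uniform on $\mathcal X=[-\frac12,\frac12]^N$, with $N\ge48$. Put

$$S=\sum_ix_i,\qquad T=\sum_i\big(2|x_i|-\tfrac12\big).$$

These have the same symmetric, unimodal law, with standard deviation $d=\sqrt{N/12}\ge2$. We use the networks

$$F_1=S,\qquad F_2=\frac{\sqrt N}{16}-|S|,\qquad F_3=T,\qquad F_4=T+\frac N4 .$$

Each is a ReLU network with one hidden layer and path norm at most $4N$.

Ball (1986) proved that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, on a box with side lengths $\ell=(\ell_1,\dots,\ell_N)$ and the uniform measure,

$$\text{the density of }S\text{ is at most }\sqrt2/\|\ell\|_2 .\tag{5}$$

The preimages of $F_1$, $F_3$ and $F_4$ have measure at least $\frac12$. For $F_2$, unimodality and Chebyshev's inequality give $\mu(\Gamma)\ge\frac{\sqrt N/16}{2d}\cdot\frac34>0.08$.

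By (5), for fixed $c<1$ the first three networks have admissible margins of order $\sqrt N$. Hence their ratios are $\Lambda=O(\sqrt N)$. For $F_4$, Hoeffding's inequality gives $\mu(F_4<N/8)\le e^{-N/32}$, so $\Lambda=32$ is attained for all large $N$.

**Convex regions.** We use Prékopa's theorem (1973): integrating out some variables of a log-concave function leaves a log-concave function.

**Lemma 9.** *Every convex $P\subseteq\mathcal X$ of purity at least $3/4$ for $\{T\ge0\}$ has $\mu(P)\le e^{-d/12}$.*

*Proof.* Assume $\mu(P)>0$. For $\lambda\ge0$, let $\mu_\lambda$ have density proportional to $e^{-\lambda T}$ on $\mathcal X$. It is a product of copies of an even, log-concave measure $\nu$. Put $H(\lambda)=-\ln\mu_\lambda(P)$. We first show that

$$H'(\lambda)=\mathbb E_{\mu_\lambda}[T\mid P]-\mathbb E_{\mu_\lambda}T\le2H(\lambda).\tag{6}$$

Let $g_i$ be the density, relative to $\nu$, of $x_i$ under $\mu_\lambda(\cdot\mid P)$. It is log-concave by Prékopa's theorem. So $\sqrt{g_i(s)g_i(-s)}$ is even and log-concave, and hence nonincreasing in $|s|$.

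The function $\psi(s)=2|s|-\mathbb E_\nu[2|s|]$ is even, increasing in $|s|$, of mean zero, and at most 1. Its integral against $\sqrt{g_i(s)g_i(-s)}$ is therefore nonpositive. Subtracting that integral and symmetrizing, we get

$$\mathbb E_\nu[g_i\psi]\le\tfrac12\,\mathbb E_\nu\Big(\sqrt{g_i(s)}-\sqrt{g_i(-s)}\Big)^2\le2\,\mathbb E_\nu(\sqrt{g_i}-1)^2\le2\,\mathbb E_\nu[g_i\ln g_i].$$

The last step is the standard bound of squared Hellinger distance by relative entropy. Relative to a product measure, the relative entropies of the marginals sum to at most that of the joint law, which here is $H(\lambda)$. Summing over $i$ proves (6).

Suppose now that $H(0)\le d/12$, and take $\lambda=1/d\le\frac12$. By (6), $H(\lambda)-H(0)\le(e^{2\lambda}-1)H(0)\le\frac13$. By symmetry, $\mathbb E_\mu e^{-\lambda T}\ge1+\lambda^2d^2/2=\frac32$. Thus

$$\mathbb E_\mu[e^{-\lambda T}\mid P]=e^{H(0)-H(\lambda)}\,\mathbb E_\mu e^{-\lambda T}\ge\tfrac32e^{-1/3}>1.\tag{7}$$

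Let $\Psi(t)=\mu(T\le t\mid P)$. Since $T$ is convex, $\Psi$ is log-concave by Prékopa's theorem. By purity, $\Psi(0)\le\frac14$. If $\Psi(0)=0$, then (7) is impossible.

Otherwise, a tangent to $\ln\Psi$ at 0 gives $\Psi(t)\le\frac14e^{\alpha t}$ for all $t$ and some $\alpha>0$. So, on $P$, the variable $T$ stochastically dominates $(\ln4-E)/\alpha$, with $E$ standard exponential. Comparing means and using (6) at 0,

$$(\ln4-1)/\alpha\le2H(0)\le d/6 .$$

Hence $u=\lambda/\alpha\le\frac12$. Domination now gives $\mathbb E_\mu[e^{-\lambda T}\mid P]\le4^{-u}/(1-u)\le1$, contradicting (7). ∎

**Theorem 10 (Lower bounds).** *Let $c\ge1/2$ and $\epsilon\le1/100$. A solution with $s$ regions satisfies the following bounds.*

*(a) For $F_1$ and boxes, $s\ge e^{\sqrt N/140}-1$.*

*(b) For $F_2$ and boxes that are disjoint or filtered, $s\ge8^{N/2}/30$.*

*(c) For $F_3$ and convex sets that are disjoint or filtered, $s\ge e^{\sqrt N/42}/5$.*

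*(d) For $F_4$ and sound convex sets, $s\ge e^{N/32}/4$.*

*Proof.* The error condition implies $\mu(U\setminus\Gamma)\le\mu(\Gamma)/99$.

(a) Let $x^{(i)}$ be $x$ with coordinate $i$ replaced by an independent copy $x_i'$. Then $\mathbb E[x_i\mathbf 1_U(x)]=\mathbb E[(x_i-x_i')\mathbf 1_U(x)]$. By symmetry, the event that both points lie in $U$ contributes zero. Hence

$$\mathbb E[S\mathbf 1_U]\le\sum_i\Pr[x\in U,\ x^{(i)}\notin U].$$

Let $A_j$ be the part of the $j$th box $b_j$ not covered by earlier boxes. If $b_j$ has side lengths $\ell_i$, a point of $A_j$ contributes at most

$$\sum_i(1-\ell_i)\le\ln(1/\mu(b_j))\le\ln(1/\mu(A_j))$$

to the sum. Therefore $\mathbb E[S\mathbf 1_U]\le\sum_j\mu(A_j)\ln(1/\mu(A_j))\le\ln(s+1)$.

In the other direction, $\mu(U\cap\Gamma)\ge\frac14$, and $S$ has density at most $\sqrt{2/N}$ by (5). So $\mathbb E[S\mathbf 1_{U\cap\Gamma}]\ge\sqrt N/(32\sqrt2)$. By Cauchy–Schwarz, $\mathbb E[|S|\mathbf 1_{U\setminus\Gamma}]\le\sqrt{N/(24\cdot198)}$. The difference exceeds $\sqrt N/140$.

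(b), (c) In both cases, regions of purity at least $3/4$ cover at least $0.45\,\mu(\Gamma)$. This is immediate for filtered solutions. For disjoint solutions, the other regions have total measure at most $4\mu(U\setminus\Gamma)\le\frac4{99}\mu(\Gamma)$. Part (c) now follows from Lemma 9.

For (b), a box $b$ with side lengths $\ell$ has $\|\ell\|_2\ge\sqrt N\,\mu(b)^{1/N}$ by the AM–GM inequality. By (5),

$$\text{purity}(b)\le\frac{\sqrt2}{8}\,\mu(b)^{-1/N}.\tag{8}$$

Even purity $1/2$ thus forces $\mu(b)\le8^{-N/2}$. Since $0.45\cdot0.08>1/30$, part (b) follows.

(d) A sound convex set misses the open $\ell_1$ ball of radius $N/8$. By separation, it lies in $\{w\cdot x\ge N/8\}$ for some $w$ with $\|w\|_\infty=1$. Hoeffding's inequality bounds its measure by $e^{-N/32}$, while the union must have measure at least $\frac14$. ∎

Corollary 7 gives the upper bounds of Table 1. Theorem 10 gives the lower bounds, with $N=\Theta(\Lambda^2)$ in (a)–(c) and $N\to\infty$ in (d). For one hidden layer, the bound for filtered polytopes is $\exp(\Theta(\Lambda))$, with no logarithmic gap.

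**Removing the filter.** The two-neuron network $F_2$ isolates the effect of testing boxes individually. Every filtered solution has $\exp(\Omega(N))$ boxes, whereas Corollary 7 gives an unfiltered one with $\exp(\tilde O(\sqrt N))$.

Deleting from the latter all boxes of measure below $1.01^{-N}$ changes its union by a set of measure $o(1)$. By (8), every remaining box has purity below 18%. So, for large $N$, there is a compact solution that covers 90% of the preimage and is 99.5% pure, although each of its boxes is more than 82% wrong. The boxes make their errors on the same small set. A purity test applied to individual boxes would reject all of them.

## Discussion

For networks of fixed depth with a margin, allowing a small error removes the input dimension and the width from the size of a preimage bound. Overlap then reduces the exponent from about $\Lambda^2$ to about $\Lambda$. In the worst case, that second gain requires either testing the union instead of its boxes or, for ReLU networks, moving to polytopes.

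The results are asymptotic. The constants are large, the exponent in Theorem 4 contains $2L$ logarithmic factors, and trained networks can have large path norms. We bound the size of solutions and make no claim about what greedy forests find in practice.

Three questions remain open. We do not know whether the exponent can be made polynomial in both $L$ and $\Lambda$. We have no matching lower bound for general polytopes when only their union must be almost pure. Finally, the exponent for disjoint polytopes is only located between $\Omega(\Lambda)$ and $\tilde O(\Lambda^2)$.
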